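# Two-Head Transformers Learn Balanced Orthogonal Mixtures at Logarithmic Width, and at Width One with a Large Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

How wide must the key and query factors be for attention to learn $K$ context–signal correspondences? For a two-head softmax Transformer trained by three-stage population gradient flow, the existing guarantee needs width at least $4K$, and its constants have no stated polynomial dependence on $K$. For the same model and algorithm, we prove that width $2\log_2K+\log_2(4/\delta)$ suffices with probability $1-\delta$. For fixed bias and initial readout size, the admissible initialization scale is inverse polynomial in $K$ and the training time is polynomial. We also prove that attention training produces separable features at every width, including width one. If the bias is large enough, the unchanged algorithm then drives the risk to zero, at the price of a long first stage. Finally, $2\log_2K$ is the sharp threshold for the separating direction used in the earlier analysis. Below it, we separate the features by a direction that compensates for the unequal norms of the learned keys.

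Keywords: Transformers; Low-rank attention; Gradient flow; Feature learning; Sharp thresholds.

## 1 Introduction

In the mixture classification task of Yang et al. (2025), a context token indicates which of two signed signal tokens carries the label. They proved that a two-head Transformer learns this task for $K=2$ components under a three-stage gradient flow. Anonymous (2026, Theorem 4.1) extended the guarantee to every fixed $K$, at widths
$$m\ge\max\{4K,\ 8\rho_K^{-2}\log((64K^2+16K)/\delta)\},$$
where $\rho_K$ comes in part from a compactness argument.

That proof keeps the network close to a symmetric trajectory whose Gram matrices have rank $4K$. A narrow network is far from this trajectory, because its scores have low rank and remain random. We analyze these random scores directly.

**Contributions.** *Logarithmic width and polynomial time.* For every positive bias, width $2\log_2K+\log_2(4/\delta)$ suffices. As in the earlier theorem, the width depends on neither the initialization scale nor the target risk (Theorem 4.1, Regime I). At a width of the same order, all gates eventually stay active and the readout converges to the max-margin direction (Theorem 4.2).

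*Learning at width one.* For every $K$ and every $m\ge1$, the learned features are separable with inverse-polynomial margin. With a polynomially large bias, the risk tends to zero (Theorem 4.1, Regime II).

*A sharp threshold.* The fixed direction in Anonymous (2026, Theorem 4.1(ii)) starts to separate the learned features at width $2\log_2K+O(\log\log K)$ (Theorem 4.3).

### 1.1 Related work

**Mixture classification.** The task, architecture and algorithm are due to Yang et al. (2025). From Anonymous (2026) we take the zero-score readout trajectory, the linearization of attention training, the label-flip symmetry and the differential inequality for the reciprocal risk. Li et al. (2025) treat many components with a growing number of routed experts.

**Narrow attention.** Tesfaye et al. (2026) show that two heads of constant dimension can represent a related selection task. Our results concern training. That a small initialization leads to a power-iteration phase is familiar from matrix sensing (Stöger & Soltanolkotabi, 2021). Our norm correction is the classical lifting that turns inner products into squared distances (Edelsbrunner & Seidel, 1986).

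**Convexity and margins.** Nguyen et al. (2026) analyze a minimal ReLU classifier through a convex surrogate on an active cone. We use a surrogate of this kind, and the main work is to keep the trajectory where it is exact. The max-margin limit for linear logistic regression is due to Soudry et al. (2018). Our proof of that limit compares norm growth with the log-loss, as in Lyu & Li (2020).

## 2 Settings

### 2.1 Data distribution and notation

Let $K\ge2$, and let $c_1,\dots,c_K,v_1,\dots,v_K\in\mathbb R^d$ be orthonormal with span $U$. Put $c_\Sigma=\sum_ic_i$, $v_\Sigma=\sum_iv_i$ and $T=I_K-\mathbf 1\mathbf 1^\top/K$. We write $\mathbb E$ for the average over the $N=4K(K-1)$ types
$$X=[x_1,x_2,x_3]=[c_k,\ yv_k,\ \epsilon v_j],\qquad k\ne j,\quad y,\epsilon\in\{\pm1\}.$$
The label is $y$. A type is a *conflict* if $\epsilon=-y$ and is *consistent* otherwise. The corresponding conditional averages are $\mathbb E_{\rm conf}$ and $\mathbb E_{\rm cons}$. Let $x(X)=x_1+x_2+x_3$. Norms are Euclidean or Frobenius.

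### 2.2 Architecture, objectives, and gate convention

Head $h\in\{+,-\}$ has factors $W_{K,h},W_{Q,h}\in\mathbb R^{m\times d}$ and a readout $w_h\in\mathbb R^d$. Write $W=(w_+,w_-)$. For a fixed bias $b>0$,
$$P_h=W_{K,h}^\top W_{Q,h},\qquad p_h=\sum_{i=1}^3\operatorname{softmax}(X^\top P_hx_i),\qquad Z_h(X)=Xp_h,$$
$$g_{h,X}=\langle w_h,Z_h(X)\rangle+b,\qquad f(X)=\operatorname{ReLU}(g_{+,X})-\operatorname{ReLU}(g_{-,X}).$$
Thus $\|Z_h\|\le3$, and $Z_h=x(X)$ when $P_h=0$. We call $g_{y,X}$ the *correct gate*. The *linear margin*
$$L_X(W)=g_{y,X}-g_{-y,X}$$
is a linear function of $W$.

With $\ell(s)=\log(1+e^{-s})$ and $q=-\ell'$, the objectives are $R_{\rm full}=\mathbb E\,\ell(yf)$ and $R_{\rm conf}=\mathbb E_{\rm conf}\,\ell(yf)$.

A *trajectory* is a locally absolutely continuous curve that solves the backpropagated gradient-flow equation almost everywhere. At a zero gate, the ReLU derivative may take any value in $[0,1]$. Existence and uniqueness always refer to this class. It contains the strict trajectories of Anonymous (2026), which use the value $0$.

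## 3 Three-stage training algorithm

The readouts start at zero. The factor entries are independent $\mathcal N(0,\omega^2/m)$ variables.

**Algorithm 1** (Yang et al., 2025; Anonymous, 2026).

1. Run gradient flow on $R_{\rm full}$ in the readouts for time $T_1$, ending at $W^1$.
2. Run gradient flow on $R_{\rm conf}$ in the factors for time $T_2$.
3. Run gradient flow on $R_{\rm full}$ in the readouts from then on. Its risk at local time $t$ is $R_3(t)$.

**Stage clocks.** As in Anonymous (2026), any $T_1>T_0$ is allowed, and it is parametrized by $\mu>0$:
$$T_0=K\Big[\frac b2+\frac{e^{2b}-1}4\Big],\qquad T_1=T_0+4K\Big[\mu+\frac{e^{2b}(e^{5\mu}-1)}5\Big].$$
Put $\beta=b/2+2\mu$ and $\overline W=(\mu c_\Sigma+\beta v_\Sigma,\ \mu c_\Sigma-\beta v_\Sigma)$. We parametrize $T_2$ by a *contrast* $z$:
$$T_2=\frac1{2\alpha}\log\frac z{\omega^2},\qquad \alpha=\frac{\mu}{9(K-1)}.$$
By equation (9) of that paper, its reference clock with contrast $c_0$ corresponds to some $z\in[c_0,4c_0]$.

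## 4 Main results

There is a universal constant $C_0$ for which the following theorems hold. Given $m\ge1$ and $\delta\in(0,1)$, call the parameters *admissible* if, for some $\Gamma$,
$$\Gamma\ge\max\{K,\ \mu,\ \mu^{-1},\ \delta^{-1/m},\ bz\},\qquad 0<z\le\Gamma^{-C_0},\qquad 0<\omega\le\frac{z^3\min\{1,b\}}{1+T_1}.\tag{1}$$
Define
$$\Delta=\tfrac12(\delta/K^2)^{1/m},\qquad \gamma=\frac{z\Delta}{15\sqrt K}.$$

### 4.1 Learning with narrow heads

**Theorem 4.1 (Staged learning at small width).** *Let $K\ge2$ and $m\ge1$, and let the parameters be admissible. With probability at least $1-\delta$, the following hold.*

*(i) Stages 1 and 2 have unique trajectories, and $\|W^1-\overline W\|\le z\omega$.*

*(ii) For the features at the end of Stage 2, there is a unit vector $\theta=(\theta_+,\theta_-)$ with $L_X(\theta)\ge\gamma$ and $\langle\theta_h,Z_h(X)\rangle>0$ for all $h$ and $X$.*

*(iii) Suppose that one of the following holds:*

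- ***Regime I:*** $m\ge2\log_2K+\log_2(4/\delta)$ *and* $\Gamma\ge\max\{e^b,b^{-1}\}$*;*
- ***Regime II:*** $m\ge1$ *is arbitrary and* $b\gamma\ge13\log(6N)$*.*

*Then Stage 3 has a unique global trajectory, every correct gate stays positive, and*
$$R_3(t)\le\frac{9N^2}{\gamma^2t}\qquad(t>0).$$
*Every type is classified correctly for $t\ge t_*:=18N^3/\gamma^2$.*

**Regime I.** Here $\delta^{-1/m}\le2$ and $\Delta\ge1/4$. Hence $\Gamma$, $z$ and the range of $\omega$ can be chosen before $m$ and $\delta$, and $\gamma\ge z/(60\sqrt K)$. For fixed $b$ and $\mu$, we may take $\Gamma=O(K)$ and take $z,\omega$ to be inverse polynomials in $K$. The total time to reach risk $\varepsilon\le1$ is then $K^{O(1)}/\varepsilon$. For $K=1000$ and $\delta=0.01$, width $29$ suffices, whereas the earlier theorem requires at least $4000$.

**Regime II.** Fix any $K,m,\delta,\mu$, and put
$$B_0=195\sqrt K\log(6N)/\Delta,\qquad \Gamma=\max\{K,\mu,\mu^{-1},\delta^{-1/m},B_0\}.$$
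For every $b\ge B_0\Gamma^{C_0}$, the choice $z=B_0/b$ with $\omega$ as in (1) lies in Regime II. So Algorithm 1 learns every mixture at width one with a polynomially large bias.

The cost is that $T_1>T_0$ is exponential in $b$. One change to the algorithm removes this cost: use any fixed bias in Stages 1–2, and raise it to at least $13\log(6N)/\gamma$ before Stage 3. Conclusion (iii) still holds (Appendix D.2), and the total time at width one is polynomial in $K$, $1/\delta$ and $1/\varepsilon$.

### 4.2 Asymptotics of the learned readout

**Theorem 4.2 (Permanent activation).** *There is a universal $C_1$ with the following property. In Regime I, if also $m\ge C_1\log(K/\delta)$, then with probability at least $1-\delta$ all gates are positive after a finite time, and*
$$\frac{W(t)}{\log t}\longrightarrow\theta_{\rm mm}:=\operatorname*{arg\,min}\{\|\theta\|:\ L_X(\theta)\ge1\text{ for all }X\}.$$

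### 4.3 The threshold for the context direction

At the end of Stage 2, put $F_{\rm gate}=(\mathbf 1\{g_+>0\}Z_+,\,-\mathbf 1\{g_->0\}Z_-)$. The earlier theorem gives a positive lower bound on
$$\gamma_C=\min_X\ y\big\langle(c_\Sigma,c_\Sigma)/\sqrt{2K},\ F_{\rm gate}(X)\big\rangle .$$

**Theorem 4.3 (Sharp threshold).** *Fix $b,\mu>0$ and let $K\to\infty$, with $z\le K^{-C_0}$ and $\omega$ as in (1).*

*(i) If $m-2\log_2K\to\infty$, then $\Pr(\gamma_C>0)\to1$.*

*(ii) If $1\le m\le2\log_2K-\log_2\log K$, then $\Pr(\gamma_C<0)\to1$.*

## 5 Proof outline

Stage 2 amplifies random codes $a_1,\dots,a_K\in\mathbb R^{2m}$ that are present at initialization. On a conflict, the two heads then differ in their attention to the context by about $\frac{2z}9\langle a_k,a_k-a_j\rangle$. This is positive for all pairs only at logarithmic width. Adding signal weights proportional to $-\|a_k\|^2$ turns it into $\frac z9\|a_k-a_j\|^2$, which is positive at every width.

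Two difficulties remain. First, in Regime II the product $\beta z$ is large, so Stage 2 is not a small perturbation of its linearization. We show that the large terms are dissipative (Appendix C).

Second, Stage 3 could switch off a correct gate. As long as it does not, it is the gradient flow of a convex function. In Regime II, convexity bounds the displacement of the readout and the bias absorbs it. In Regime I, the context weights grow faster than every term that could close a correct gate (Appendix D).

## 6 Discussion and conclusion

Staged gradient flow learns $K$ correspondences at logarithmic width for every bias, and at width one for a large bias. For a fixed bias and a width below the threshold, we prove separability, but convergence of the unmodified Stage 3 remains open. We do not count gate crossings as Anonymous (2026) does, and we have not optimized $C_0$. The results concern balanced, orthogonal, three-token populations.

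## A Conventions and Gaussian initialization

The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants. We write $A\lesssim B$ if $A\le(\Gamma\log(1/z))^CB$, and $A=\tilde O(B)$ if $\|A\|\lesssim B$. The exponent $C$ never depends on $C_0$.

Consequently, a term $\tilde O(z^c)$ is smaller than any given inverse power of $\Gamma\log(1/z)$ once $C_0$ is large. We use this finitely many times, and that determines $C_0$. Note that $N,\alpha^{\pm1},\Delta^{-1}\lesssim1$ and $\beta\lesssim1/z$.

The readouts stay in $U$. The restrictions of the factors to $U^\perp$ neither move nor affect the output. Write the restrictions to $U$ as
$$W_{K,h}|_U=[A_h^C\ \ A_h^V],\qquad W_{Q,h}|_U=[B_h^C\ \ B_h^V],$$
with $m\times K$ blocks, and collect all blocks in $\Theta$.

Let $a_k^h$ be column $k$ of $\hat A_h=(A_h^C(0)+hB_h^V(0))T/(2\omega)$, and put $a_k=(a_k^+,a_k^-)$. Then $a_k=(G_k-\bar G)/\sqrt{2m}$, where the $G_k$ are independent standard Gaussian vectors in $\mathbb R^{2m}$ and $\bar G$ is their average. Set $d_{kj}=\langle a_k,a_k-a_j\rangle$.

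**Lemma A.1.** *The following events have the stated failure probabilities.*

| Event | Failure probability at most |
|---|---|
| $\mathcal G_1$: $\lVert\Theta(0)\rVert\le5\sqrt\Gamma\,\omega$ | $\delta/4$ |
| $\mathcal G_2$: $\lVert a_k-a_j\rVert^2\ge\Delta$ for all $k\ne j$ | $\delta/2$ |
| $\mathcal G_3$: $d_{kj}\ge1/(3K)$ for all $k\ne j$ | $K^22^{-m}$ |
| $\mathcal G_4$: $0.9\le d_{kj}\le1.1$ for all $k\ne j$ | $2K^2e^{-cm}$ |

*Proof.* The variable $m\|\Theta(0)\|^2/\omega^2$ is $\chi^2_{8Km}$. Chernoff's bound gives $\Pr(\mathcal G_1^c)\le2^{4Km}e^{-25\Gamma m/4}\le e^{-3\Gamma m}$. This is at most $\delta/4$ because $\delta\ge\Gamma^{-m}$.

Next, $m\|a_k-a_j\|^2$ is $\chi^2_{2m}$, and $\Pr(\chi_{2m}^2\le m\Delta)\le(m\Delta/2)^m/m!\le\delta/K^2$. Sum over unordered pairs.

Finally, $2m\,d_{kj}$ is a sum of $2m$ independent copies of $\xi\xi'$, where $\xi,\xi'$ are centered jointly Gaussian variables with variances $1-1/K$ and $2$ and covariance $1$. The Gaussian integral of $e^{-\xi\xi'}$ equals $[4-2(1-1/K)]^{-1/2}$. Therefore
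$$\Pr\big(d_{kj}\le1/(3K)\big)\le e^{2m/(3K)}(2+2/K)^{-m}\le2^{-m}.$$
Bernstein's inequality for these uniformly subexponential summands gives $\Pr(|d_{kj}-1|>0.1)\le2e^{-cm}$. Union bounds finish the proof. □

Appendices B–E work on $\mathcal G_1$, where in particular $\|a_k\|\lesssim1$.

## B Convex readout flow and Stage 1

### B.1 A convex surrogate

For frozen features, define
$$M_X(W)=g_{y,X}-\operatorname{ReLU}(g_{-y,X})=\min\{g_{y,X},L_X(W)\},\qquad \Phi(W)=\mathbb E\,\ell(M_X(W)).$$
Each $M_X$ is concave and $\ell$ is convex and decreasing, so $\Phi$ is convex.

For a finite convex function on a Euclidean space, the inclusion $\dot W\in-\partial\Phi(W)$ has a unique global locally absolutely continuous solution from every starting point, and $\frac d{dt}\Phi(W)=-\|\dot W\|^2$ almost everywhere (Brezis, 1973, Chapter III). We call this solution the $\Phi$-flow. Explicitly,
$$\dot w_h=\mathbb E\big[q(M_X)\,(\mathbf 1\{h=y\}-\rho_X\mathbf 1\{h=-y\})\,Z_h\big],\qquad\rho_X\in\partial\operatorname{ReLU}(g_{-y,X})\subseteq[0,1].\tag{2}$$
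For every $W^*$, the subgradient inequality and the monotonicity of $\Phi(W(t))$ give
$$\frac12\frac d{dt}\|W-W^*\|^2\le\Phi(W^*)-\Phi(W),\qquad\Phi(W(t))\le\Phi(W^*)+\frac{\|W(0)-W^*\|^2}{2t}.\tag{3}$$

On the open set where all correct gates are positive, $\Phi=R_{\rm full}$ and (2) is the training equation. Hence, **if the $\Phi$-flow keeps all correct gates positive, it is the unique training trajectory.** Indeed, any trajectory agrees with it until a first exit from that set, and no such exit occurs.

### B.2 Tracking the zero-score trajectory

At zero scores, averaging (2) gives the trajectory found by Anonymous (2026):
$$W^0(t)=(uc_\Sigma+vv_\Sigma,\ uc_\Sigma-vv_\Sigma).$$
Before $T_0$, $u=0$ and $\dot v=q(4v)/K$. Afterwards, $v=b/2+2u$ and $\dot u=q(2b+5u)/(4K)$. Thus $W^0(T_1)=\overline W$.

On consistent types, the gate $g_{-y}$ equals $g^0=b+u-2v$. Every other gate is at least $b$. The function $g^0$ is decreasing, with speed at least $ce^{-2b}/K$ while $|g^0|\le1$.

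**Lemma B.1.** *Suppose $\|Z_h(X)-x(X)\|\le\zeta$ for all $h,X$, and $\eta:=\zeta(1+\|W^0(t_1)\|)<\min\{1,b\}$. Then every $\Phi$-flow on $[t_0,t_1]$ satisfies*
$$\|W(t)-W^0(t)\|\le\|W(t_0)-W^0(t_0)\|+C\eta\,(t_1-t_0+Ke^{2b}).$$

*Proof.* Monotonicity of $\partial\Phi$ gives, almost everywhere,
$$\tfrac d{dt}\|W-W^0\|\le\operatorname{dist}\big(-\dot W^0,\partial\Phi(W^0)\big).$$
At $W^0(t)$, the perturbation of the features moves each gate by at most $\eta$. If $|g^0|>\eta$, the gate patterns agree, and (2) bounds the right side by $C\eta$. The remaining times have measure at most $C\eta Ke^{2b}$, and there the right side is at most $6\sqrt2$. □

In Stage 1, $\zeta\lesssim\omega^2$, $1+\|\overline W\|\lesssim1/z$ and $Ke^{2b}\le4T_1+K$. By (1), both $\eta$ and $\sup_{t\le T_1}\|W-W^0\|$ are $\tilde O(z^2\omega\min\{1,b\})$. So all correct gates stay positive, the trajectory is unique, and
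$$d_w:=\|W^1-\overline W\|\le z\omega.$$

## C Factorized attention at arbitrary width

**Proposition C.1.** *Stage 2 has a unique trajectory. Along it, each gate is within $\tilde O(z)(b+\mu)$ of its value at zero scores and readout $\overline W$. At time $T_2$, conflicts satisfy $|L_X(W^1)|\le1$, and every type satisfies*
$$Z_h(X)=x(X)+hyz\,\kappa_h(X)\,\nu_X+\tilde O(z^{3/2}),\tag{4}$$
*where $\kappa_h(X)=\langle a_k^h,a_k^h+y\epsilon a_j^h\rangle$ and $\nu_X=(2c_k-yv_k-\epsilon v_j)/9$.*

Throughout this appendix, $\mathbb E$ means $\mathbb E_{\rm conf}$. We study the smooth flow $\dot\Theta=\mathbb E[q(L_X)\nabla L_X]$ and check the gates at the end. Split the factors into
$$\Theta_1=(A_h^C,B_h^V)_h,\qquad\Theta_2=(A_h^V,B_h^C)_h,\qquad r=\|\Theta\|,\qquad r_2=\|\Theta_2\|.$$
All expansions below are for $r\le1$.

### C.1 Decomposition of the margin

On a conflict, $L_X=F_X+\beta D_X$, where
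$$F_X=y\mu(p_{+,1}-p_{-,1})+y\sum_hh\langle w_h^1-\bar w_h,Z_h\rangle,\qquad D_X=\sum_h(p_{h,2}-p_{h,3}).$$

**The term $F$.** Expanding the softmax gives
$$p_h=\mathbf 1+\tfrac13\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big)X^\top P_h\,x(X)+O(r^4).\tag{5}$$
Since $\mathbb E[e_k(e_k-e_j)^\top]=T/(K-1)$, the part of $\frac12\mathbb E[y\mu(p_{+,1}-p_{-,1})]$ that is linear in the scores equals
$$\sum_hh\alpha\big(\langle(P_h)_{CV},T\rangle-\tfrac12\langle(P_h)_{VC},T\rangle\big).$$
Its gradient is $\mathcal H\Theta$, where $\mathcal H$ is the self-adjoint map
$$(A_h^C,B_h^V)\mapsto h\alpha(B_h^VT,A_h^CT),\qquad(A_h^V,B_h^C)\mapsto-\tfrac{h\alpha}2(B_h^CT,A_h^VT).$$
This map has operator norm $\alpha$ on $\Theta_1$ and $\alpha/2$ on $\Theta_2$. Write $q(s)=\frac12-\tau(s)$, so that $\tau(s)=s/4+O(|s|^3)$ and $|\tau(s)|\le|s|/4$. Then
$$|F_X|\lesssim r^2+d_w,\qquad\mathbb E[q(L_X)\nabla F_X]=\mathcal H\Theta+\tilde O\big((r^2+d_w+\max_X|L_X|)\,r\big),\tag{6}$$
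where the maximum is over conflicts.

**The term $D$.** For one query with logits $l=(l_1,l_2,l_3)$, the second softmax probability minus the third equals $(l_2-l_3)\psi(l)$. Here $\psi$ is analytic, with
$$\psi(l)=\tfrac13+\tfrac1{18}(l_2+l_3-2l_1)+O(\|l\|^2).$$
For query $x_i$, the difference $l_2-l_3=y(v_k+v_j)^\top P_hx_i$ is linear in $A_h^V$. The constant term of $\psi$ contributes $D^c+D^v$ to $D$, where
$$D^c=\frac y3\sum_h(v_k+v_j)^\top P_hc_k,\qquad D^v=\frac13\sum_h(v_k+v_j)^\top P_h(v_k-v_j).$$
These are homogeneous in $\Theta_2$ of degrees two and one. Therefore
$$\begin{gathered}|D^c|+|D^v|=O(r_2r),\qquad D=D^c+D^v+O(r_2r^3),\\ \langle\Theta_2,\nabla_{\Theta_2}D\rangle=2D^c+D^v+O(r_2r^3),\qquad\nabla_{\Theta_1}D=O(r_2).\end{gathered}\tag{7}$$
Flipping $y$, or swapping $k$ and $j$, shows that
$$\mathbb ED^c=\mathbb ED^v=\mathbb E[D^cD^v]=0.\tag{8}$$

The terms of $D$ that are quadratic in the logits are $[l_2^2-l_3^2-2l_1(l_2-l_3)]/18$. The product $l_1(l_2-l_3)$ is odd in $y$. The sum of $l_2^2-l_3^2$ over the two signal queries is odd under $k\leftrightarrow j$. Only $l_2^2-l_3^2$ for the context query survives averaging, and it is a quartic form in $\Theta_2$ alone. The terms of higher order in the logits have gradient $O(r^5)$. Hence
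$$\nabla_{\Theta_1}\mathbb ED=O(r^5),\qquad\nabla_{\Theta_2}\mathbb ED=O(r_2^3+r^5).\tag{9}$$
In this notation, the flow is
$$\dot\Theta=\mathbb E[q(L_X)\nabla F_X]+\tfrac\beta2\nabla\mathbb ED-\beta\,\mathbb E[\tau(L_X)\nabla D_X].\tag{10}$$

### C.2 Dissipation and growth

Put $\lambda(t)=\omega e^{\alpha t}$, so that $\lambda\le\lambda(T_2)=\sqrt z$. For each fixed $p>0$, we have $\int_0^t\lambda^p\lesssim\lambda(t)^p$. Work on the maximal initial interval in $[0,T_2]$ on which
$$r\le10\sqrt\Gamma\,\lambda,\qquad r_2\le z^{3/4}.\tag{11}$$
Both inequalities are strict at time zero. Define
$$E=\sqrt z\,\lambda,\qquad Y=\beta\big(\mathbb E[(D^c)^2+(D^v)^2]\big)^{1/2}.$$
By (11) and $\beta\lesssim1/z$, we have $r^2+d_w+\beta r_2r^3\lesssim E$ and $Y\lesssim z^{1/4}$. There are only $N/2$ conflicts, so on each of them
$$L_X=\beta(D^c+D^v)+\tilde O(E),\qquad\beta(|D^c|+|D^v|)\lesssim Y,\qquad|L_X|\lesssim Y+E.\tag{12}$$

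**The block $\Theta_2$.** Pair the three terms of (10) with $\Theta_2$.

- By (6), the first contributes at most $\frac\alpha2r_2^2+\tilde O(EY+E^2)$.
- By (9), the second contributes $\tilde O(\sqrt z\,r_2^2+E^2)$.
- By (7) and (12), the third contributes $-\frac{\beta^2}4\mathbb E[(D^c+D^v)(2D^c+D^v)]+\tilde O(EY+E^2+\sqrt z\,Y^2)$.

By (8), the leading part of the third contribution is at most $-Y^2/4$. Young's inequality now gives
$$\tfrac12\tfrac d{dt}r_2^2\le\tfrac{3\alpha}4r_2^2-\tfrac18Y^2+\tilde O(z\lambda^2).$$
Multiply by $\lambda^{-3/2}$ and integrate, using $\omega\le z^3$:
$$\frac{r_2^2}{\lambda^{3/2}}+\frac14\int_0^t\frac{Y^2}{\lambda^{3/2}}\le\frac{r_2(0)^2}{\omega^{3/2}}+\tilde O(z\lambda^{1/2})\lesssim z^{5/4}.\tag{13}$$
It follows that
$$r_2\lesssim z,\qquad\beta r_2\lesssim z^{-3/8}\lambda^{3/4},\qquad r_2\le\big(r_2(0)/\omega+\tilde O(\sqrt z)\big)\lambda.\tag{14}$$

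**The block $\Theta_1$.** Since $\beta r^5\lesssim E\lambda$, equations (6), (7), (9) and (14) give
$$\|\dot\Theta_1-\mathcal H\Theta_1\|\lesssim(Y+E)(\lambda+\beta r_2)\lesssim z^{-3/8}(Y+E)\lambda^{3/4}.$$
By Cauchy–Schwarz and (13),
$$\int_0^tY\lambda^{-1/4}\le\Big(\int_0^tY^2\lambda^{-3/2}\Big)^{1/2}\Big(\int_0^t\lambda\Big)^{1/2}\lesssim z^{7/8}.$$
Also $\int_0^tE\lambda^{-1/4}\lesssim z^{7/8}$. Duhamel's formula therefore yields
$$\|\Theta_1(t)-e^{t\mathcal H}\Theta_1(0)\|\le\lambda(t)\int_0^t\frac{\|\dot\Theta_1-\mathcal H\Theta_1\|}\lambda\lesssim\sqrt z\,\lambda(t).\tag{15}$$
By (14) and (15), $r\le(5\sqrt\Gamma+\tilde O(\sqrt z))\lambda$ and $r_2\lesssim z$. Both bounds strictly improve (11). Hence the solution exists, and all these estimates hold, on $[0,T_2]$.

### C.3 The endpoint

On $\Theta_1$, the eigenvalues of $\mathcal H$ are $\alpha$, $0$ and $-\alpha$. The projection of $\Theta_1(0)$ onto the first eigenspace is $(\omega\hat A_h,h\omega\hat A_h)_h$. At time $T_2$, therefore,
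$$A_h^C=\sqrt z\,\hat A_h+\tilde O(z),\qquad B_h^V=h\sqrt z\,\hat A_h+\tilde O(z),\qquad\Theta_2=\tilde O(z).$$
So $(P_h)_{CV}=hz\hat A_h^\top\hat A_h+\tilde O(z^{3/2})$, and the other three blocks are $\tilde O(z^{3/2})$. Substitution in (5) proves (4). Equation (12) gives $|L_X|\le1$.

Throughout the stage, $Z_h=x(X)+\tilde O(z)$. Together with $\|\overline W\|\lesssim b+\mu$ and $d_w\le z\omega$, this gives the gate estimate. The comparison values are $b+\mu$ for both gates on conflicts, $2b+5\mu$ for correct gates on consistent types, and $-3\mu$ for the remaining gates. All conflict gates thus stay positive, so the smooth flow is the unique training trajectory. □

## D Separation and readout convergence

From now on the features are those in (4), and $t$ is local Stage 3 time. By Proposition C.1 and the comparison values just listed,
$$g_{y,X}(W^1)\ge b/2,\qquad M_X(W^1)\ge-1\qquad\text{for all }X.\tag{16}$$

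### D.1 A separator at every width

Assume $\mathcal G_2$. Let $a_*=1+\max_i\|a_i\|^2$, and put
$$s_i=\frac z{18}(a_*-\|a_i\|^2),\qquad\vartheta_h=c_\Sigma+h\sum_is_iv_i.$$
By (4),
$$L_X(\vartheta)=\frac{2z}9\langle a_k,a_k+y\epsilon a_j\rangle+2(s_k+y\epsilon s_j)+\tilde O(z^{3/2}).$$
On a conflict, the leading part is $\frac z9\|a_k-a_j\|^2$. On a consistent type, it is $\frac z9(\|a_k+a_j\|^2+2a_*-2\|a_j\|^2)\ge\frac{2z}9$. Hence $L_X(\vartheta)\ge z\Delta/10$ for all $X$.

Moreover, $\langle\vartheta_h,Z_h\rangle=1+\tilde O(z)>0$ and $\|\vartheta\|\le\frac32\sqrt K$. The vector $\theta=\vartheta/\|\vartheta\|$ proves Theorem 4.1(ii).

Let $W(t)$ be the $\Phi$-flow from $W^1$. Since $\langle\theta_h,Z_h\rangle>0$ and $\rho_X\le1$, equation (2) gives
$$\|\dot W\|\ge\langle\dot W,\theta\rangle\ge\gamma\,\mathbb E\,q(M_X).\tag{17}$$
By (16), $\Phi\le2$, so each loss $\ell_X=\ell(M_X)$ is at most $2N$. Therefore $q(M_X)=1-e^{-\ell_X}\ge\ell_X/(1+\ell_X)\ge\ell_X/(3N)$. It follows that $(1/\Phi)'\ge\gamma^2/(9N^2)$, and
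$$\Phi(W(t))\le\frac{9N^2}{\gamma^2t}.\tag{18}$$

Once $\Phi\le1/(2N)$, every loss is below $\log2$, so $g_{y,X}\ge M_X>0$ from then on. This happens by time $t_*$. It remains to keep the correct gates positive until it does.

### D.2 Regime II

Put $s=\log(6N)/\gamma$ and $W^*=W^1+s\theta$. Both $g_{y,X}$ and $L_X$ increase at rate at least $\gamma$ along $\theta$. By (16), $\Phi(W^*)\le e/(6N)<1/(2N)$.

While $\Phi(W(t))\ge1/(2N)$, the distance to $W^*$ is nonincreasing by (3). Hence $\|W(t)-W^1\|\le2s$, and
$$g_{y,X}\ge b/2-6s>0,$$
because $b\ge13s$.

Raising the bias just before Stage 3 preserves (16), with the new bias in place of $b$. So the same argument covers the variant described in Section 4.1.

### D.3 An approximate reflection symmetry

Let $J$ fix each $c_i$ and negate each $v_i$. Define the orthogonal involution $SW=(Jw_-,Jw_+)$, and note that $S\overline W=\overline W$. Let $\bar X$ be $X$ with both $y$ and $\epsilon$ negated. Then $Jx(\bar X)=x(X)$, so
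$$M_{\bar X}(SW)=M_X(W)+\tilde O(z\|W\|).\tag{19}$$

Conflicts need a finer estimate. By (4),
$$JZ_h(\bar X)-Z_{-h}(X)=-yz(\kappa_+-\kappa_-)\nu_X+\tilde O(z^{3/2}),$$
and the leading term is the same for both heads. On a conflict, $18\nu_X=x(X)+3x(\bar X)$. Therefore, for conflicts,
$$L_{\bar X}(SW)=L_X(W)+\tilde O\Big(z\max_{X'\text{ conflict}}|\langle w_+-w_-,x(X')\rangle|+z^{3/2}\|W\|\Big).\tag{20}$$

### D.4 Regime I

Assume also $\mathcal G_3$. In this regime $e^b,\ 1/b,\ \|W^1\|\lesssim1$. Put $V=(v_\Sigma,-v_\Sigma)$ and $\phi(t)=1+zt$. All times below lie in $(0,t_*]$, and $t_*\lesssim z^{-2}$. Steps 1–3 hold for the $\Phi$-flow without any assumption on its gates.

**Step 1: size and margins.** Take $W^*=\log(1/z)\,V$. At $W^*$, consistent types have $M_X\ge\log(1/z)$. Conflicts have positive gates and $M_X=\tilde O(z)$. So $\Phi(W^*)\le\frac12\log2+\tilde O(z)$.

For a lower bound on $\Phi$, use $M_X\le L_X$, the identity $\ell(s)=\log2-s/2+\log\cosh(s/2)$, and $\mathbb E_{\rm conf}[y\,x(X)]=0$. They give
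$$\Phi(W)\ge\tfrac12\log2-\tilde O(z\|W\|)+\Psi(W),$$
where
$$\Psi=\tfrac12\mathbb E_{\rm conf}\log\cosh(L_X/2)+\tfrac12\mathbb E_{\rm cons}\,\ell(M_X)\ge0.$$
The first inequality in (3) now gives $\frac d{dt}(1+\|W-W^*\|^2)^{1/2}\lesssim z$. The second then bounds $\Psi$:
$$\|W(t)\|\lesssim\phi,\qquad\Psi(W(t))\lesssim1/t+z\phi\lesssim\phi^2/t.$$
For $1\le t\le t_*$, we have $\phi/\sqrt t\lesssim1$. Since $\log\cosh s\ge c\min\{s^2,|s|\}$ and $-L_X\le\ell(M_X)$, we obtain
$$|L_X|\le\frac{\Lambda\phi}{2\sqrt t}\ \text{ on conflicts},\qquad L_X\ge-\frac{\Lambda\phi}{2\sqrt t}\ \text{ on consistent types},\tag{21}$$
for some $\Lambda$ with $1\le\Lambda\lesssim1$. For $t<1$, the same bounds follow from $\|W\|\lesssim1$.

**Step 2: the total force from consistent types.** By (2),
$$\langle\dot W,V\rangle=\mathbb E[q(M_X)(1+\rho_X)(1+y\epsilon)]+\tilde O(z).$$
Integrating and using Step 1,
$$\int_0^t\mathbb E_{\rm cons}\,q(M_X)\lesssim\phi(t).\tag{22}$$

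**Step 3: growth of the context weights.** Let $\sigma_k=\frac12\langle w_++w_-,c_k\rangle$, so that $\sigma_k(0)\ge0$. By (2),
$$2\dot\sigma_k\ge\mathbb E\big[\mathbf 1\{x_1=c_k\}\,q(M_X)\,(p_{y,1}-p_{-y,1})\big].$$
On conflicts, (4) and $\mathcal G_3$ give
$$p_{y,1}-p_{-y,1}=\tfrac{2z}9d_{kj}+\tilde O(z^{3/2})\ge\frac z{15K}.\tag{23}$$
On consistent types this difference is $\tilde O(z)$. By (22), their total contribution to $\sigma_k$ in the lower bound is $\tilde O(z\phi)$.

Put $t_-=\Lambda^2$ and $t_+=(\Lambda z)^{-2}$. For $t\in[t_-,t_+]$, equation (21) gives $M_X\le L_X\le1$ on conflicts, so $q(M_X)\ge1/4$. Hence
$$\sigma_k(t)\ge\frac{z\,(\min\{t,t_+\}-t_-)}{240K^2}-\tilde O(z\phi).$$
Since $t_*\lesssim t_+$, $t_-\lesssim1$ and $1/b\lesssim1$, there is $\Lambda'\lesssim1$ such that
$$b+\sigma_k(t)\ge2\phi(t)/\Lambda'\qquad\text{for all }k.\tag{24}$$

**Step 4: the asymmetric part stays small.** Suppose that all conflict gates are positive on $[0,t)$. Let $H_X=L_X$ on conflicts and $H_X=M_X$ on consistent types. Each $H_X$ is concave, and $\dot W$ is the average of $q(H_X)$ times a supergradient of $H_X$. Therefore
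$$\frac14\frac d{dt}\|W-SW\|^2=\langle\dot W,W-SW\rangle\le\mathbb E\big[q(H_X(W))\,(H_X(W)-H_X(SW))\big].$$
Replace $H_X(SW)$ by $H_{\bar X}(W)$. The resulting average is nonpositive, as one sees by pairing $X$ with $\bar X$ and using that $q$ is decreasing.

On consistent types, the replacement error is $\tilde O(z\phi)$ by (19). On conflicts, (21) gives
$$|\langle w_+-w_-,x(X)\rangle|\le|L_X|+\tilde O(z\phi)\lesssim\phi/\sqrt t.$$
By (20), the error there is $\tilde O(z\phi/\sqrt t+z^{3/2}\phi)$. Integrate, using (22) and $\max\{zt,\sqrt{zt}\}\le\phi$:
$$\|W-SW\|^2\lesssim d_w^2+z\phi^2+z\sqrt t\,\phi+z^{3/2}t\phi\lesssim\sqrt z\,\phi^2.\tag{25}$$

**Step 5: the gates.** The signal coordinates of $w_++w_-$ are coordinates of $W-SW$. Under the hypothesis of Step 4, equations (24) and (25) therefore give
$$\tfrac12(g_{+,X}+g_{-,X})=b+\sigma_k+\tilde O(z^{1/4}\phi)\ge\phi/\Lambda'.$$
Now $g_{\pm y,X}=\frac12(g_{+,X}+g_{-,X})\pm\frac12L_X$. By (21), all conflict gates and all correct gates are at least $\phi/(2\Lambda')$ whenever $t\ge t_1:=(\Lambda\Lambda')^2$.

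For $t\le t_1\lesssim1$, Lemma B.1 gives $\|W(t)-W^0(T_1+t)\|\lesssim z$. The same gates are then at least $b-\tilde O(z)>0$. A first zero of any of these gates in $[0,t_*]$ would contradict one of these two bounds.

### D.5 Proof of Theorem 4.1

Use the event $\mathcal G_1\cap\mathcal G_2$, intersected with $\mathcal G_3$ in Regime I. By Lemma A.1, it has probability at least $1-\delta$. Appendices B and C give (i), and Appendix D.1 gives (ii). In both regimes the $\Phi$-flow keeps every correct gate positive. It is therefore the unique Stage 3 trajectory, $R_3=\Phi$, and (18) gives (iii). □

## E Permanent activation: proof of Theorem 4.2

For large $C_1$, the event $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_4$ has probability at least $1-\delta$, and $\mathcal G_4\subseteq\mathcal G_3$. Work on this event. Write $\theta=\theta_{\rm mm}$ and $\sigma_*=9/(2z)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{(c_i,c_i)\}$, and write $\Pi\theta=\sum_i\sigma_i(c_i,c_i)$.

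**The max-margin vector activates every gate.** By (4), $L_X(V)=\tilde O(z^{3/2})$ on conflicts and $L_X(V)=4+\tilde O(z)$ on consistent types. Hence $(\sigma_*/0.89)(c_\Sigma,c_\Sigma)+sV$ is feasible for some $0<s\lesssim1$, and
$$\|\theta\|^2\le2K(\sigma_*/0.88)^2.\tag{26}$$

The vectors $y\,x(X)$ sum to zero over the four conflicts with index set $\{k,j\}$. The four margins $L_X(\theta)$ thus sum to $\tilde O(1)$, and each is at least $1$. It follows that $\langle\theta_+-\theta_-,x(X)\rangle=\tilde O(1)$ on every conflict. By (20), the vector
$$\tfrac12(\theta+S\theta)=\Pi\theta+\sum_is_i(v_i,-v_i),\qquad s_i=\tfrac12\langle\theta_+-\theta_-,v_i\rangle,$$
has conflict margins at least $1-\tilde O(\sqrt z)$. Moreover, $s_k-s_j=\tilde O(1)$.

Add a multiple of $V$, of size $\tilde O(1/z)$, so that all $s_i$ become $\tilde O(1)$ and large enough to make every consistent margin at least $1$. This is possible because $L_X(\Pi\theta)=\tilde O(1)$. The conflict margins change by $\tilde O(\sqrt z)$. Minimality of $\theta$ now gives
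$$\|\Pi\theta\|^2+\tilde O(1)\ge(1-\tilde O(\sqrt z))\|\theta\|^2,\qquad\text{so}\qquad\|\theta-\Pi\theta\|\lesssim z^{-3/4}.$$

Summing the four conflict constraints again gives
$$\sigma_kd_{kj}+\sigma_jd_{jk}\ge(2-\tilde O(z^{1/4}))\,\sigma_*.$$
For each $k$, equation (26) provides some $j\ne k$ with $|\sigma_j|\le\sqrt2\,\sigma_*/0.88<1.61\sigma_*$. On $\mathcal G_4$, this forces $\sigma_k\ge\sigma_*/5$. Therefore
$$\langle\theta_h,Z_h(X)\rangle=\sigma_kp_{h,1}+\tilde O(z^{-3/4})>0\qquad\text{for all }h,X.\tag{27}$$

**Convergence.** Put $Q=\mathbb E\,q(M_X)$ and $\chi=\log(1/R_3)$. Then $\chi\to\infty$ and $Q/R_3\to1$. By (27), the argument for (17) gives $\|\dot W\|\ge Q/\|\theta\|$. Hence
$$\dot\chi=\frac{\|\dot W\|^2}{R_3}\ge(1-o(1))\frac{\|\dot W\|}{\|\theta\|},\qquad\text{so}\qquad\limsup_{t\to\infty}\frac{\|W\|}\chi\le\|\theta\|.$$
On the other hand, $\ell(M_X)\le NR_3$ implies $\liminf L_X(W)/\chi\ge1$. Every limit point of $W/\chi$ is thus feasible and of minimal norm, so $W/\chi\to\theta$.

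Since $\|\dot W\|\le3\sqrt2R_3$, we have $(1/R_3)'\le18$. Together with (18), this gives $\chi/\log t\to1$. Finally, (27) shows that every gate tends to $+\infty$. □

## F The width threshold: proof of Theorem 4.3

For large $K$, the parameters are admissible with $\Gamma=K$ and $\delta=1/K$. On $\mathcal G_1$, Proposition C.1 shows that both heads are active on conflicts and only the correct head is active on consistent types.

Consistent types thus contribute $p_{y,1}/\sqrt{2K}>0$ to the minimum defining $\gamma_C$. Conflicts contribute
$$\big(\tfrac{2z}9d_{kj}+\tilde O(z^{3/2})\big)/\sqrt{2K}.\tag{28}$$
Part (i) follows because $\Pr(\mathcal G_3^c)\le K^22^{-m}\to0$.

For part (ii), let $\mathcal B_{kj}=\{\langle G_k,G_j\rangle\ge\|G_k\|^2+1\}$, let $p=\Pr(\mathcal B_{kj})$, and put $R=\|G_k\|$. Given $G_k$, the probability of $\mathcal B_{kj}$ is the standard Gaussian tail at $R+1/R$. When $1/4\le R^2\le4m$, this tail is at least $ce^{-R^2/2}/\sqrt m$.

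Weighting the law of $R^2$ by $e^{-R^2/2}$ gives $2^{-m}$ times a $\mathrm{Gamma}(m,1)$ law, which has mass at least $1/2$ on $[1/4,4m]$. Thus
$$p\ge c\,2^{-m}/\sqrt m.$$
Exponential Markov bounds give
$$\Pr(\mathcal B_{kj}\mid G_k)\le e^{-\|G_k\|^2/2},\qquad\Pr(\mathcal B_{kj}\mid G_j)\le3^{-m}e^{\|G_j\|^2/6}.$$
The square of each right side has expectation $3^{-m}$.

Let $k$ and $j$ range over two disjoint sets of size $n=\lfloor K/2\rfloor$. Events with no common index are independent. Two events that share one index have joint probability at most $3^{-m}$. The number of events that occur therefore has mean $n^2p$ and variance at most $n^2p+2n^33^{-m}$. By Chebyshev's inequality, the probability that none occurs is at most
$$\frac1{n^2p}+\frac{2\cdot3^{-m}}{np^2}\le C\Big(\frac{\sqrt m\,2^m}{K^2}+\frac{m(4/3)^m}K\Big).$$
This tends to zero, because $2^m\le K^2/\log K$ and $2\log_2(4/3)<1$.

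Finally, $m=O(\log K)$ implies that $\|\bar G\|\max_i\|G_i\|\to0$ in probability. With probability tending to one, some pair therefore satisfies
$$2m\,d_{kj}=\langle G_k,G_k-G_j\rangle-\langle\bar G,G_k-G_j\rangle\le-\tfrac12.$$
Since $m\lesssim1$, the quantity (28) is negative for this pair. □
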